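\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\Nn}{\mathcal N_n}

\title{Testing Causation under Arbitrary Hidden Confounding in Mixed Time Series with Known Intrinsic Variance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Viral load may predict mortality because it acts on mortality, or because both follow an unobserved epidemic. Granger tests cannot separate these explanations. We show when the mean-variance relationship of a quasi-likelihood model can. We assume that, given all past information, hidden or observed, the two series are independent and each has variance at least a known quadratic function of its mean, as Poisson counts do. The hidden variables are unrestricted. For stationary residuals with a bounded, uniformly nonsingular spectrum, we confine the causal impulse response to a set that is sharp for Gaussian series. In particular, confounding cannot raise Geweke's causality measure above the logarithm of the dispersion of a count-valued cause. We then construct a test of no causation whose asymptotic level holds uniformly over all confounders, without stationarity. It requires a sixth-moment bound on the noise and working forecasts that stay away from the boundary. For exponential-family noise near equidispersion, it detects effects of order $n^{-1/2}$. When the effect is linear in past residuals, we determine the highest local power of any valid test, and tuned versions of our test approach it. For such an effect at one lag between equidispersed Poisson or Gaussian series, protection against all hidden confounders costs exactly a factor of two in sample size.
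\end{abstract}

\section{Introduction}\label{sec:intro}

Epidemic surveillance produces series of many kinds, including counts of cases and deaths, proportions of positive tests, and laboratory measurements. Two questions are asked of them. The first is whether one series gives early warning of another. The second is whether changing it would change the other. Such series usually share unobserved drivers, the true incidence of infection above all, so a positive answer to the first question does not settle the second.

\citet{wu2026} introduced the mixed-valued time series quasi-likelihood (\texttt{MixTSQL}) model, which extends the models of \citet{pia2024} and specifies only conditional means and variances. They used it to conclude that Covid-19 viral load Granger-causes mortality in S\~ao Paulo. In this paper we ask whether a mean-variance specification can also answer the second question. The answer lies in the dispersion parameters, which they treat as a nuisance. A hidden variable that moves the mean of a series also inflates its variance. If the variance of the series' own noise is known, the observed overdispersion therefore limits all hidden influences at once.

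The definition of \citet{granger1969} conditions on all the information in the universe, and omitted common causes remain a basic obstacle to applying it; see \citet{elvira2026} for a recent account. For counts, the problem is that of true versus apparent contagion \citep{feller1943,bates1952}. The closest existing solutions restrict the confounder. \citet{geiger2015} assume a vector autoregression with few hidden components, \citet{bodik2024} impose tail conditions, and \citet{jung2026} study Hawkes processes driven by a stationary latent signal. \citet{park2018} use known quadratic variance functions to recover a causal graph from independent samples without hidden variables. We know of no earlier test based on variance functions that allows unrestricted hidden processes, and of no power bound for that problem.

Several ingredients have a history. Bounding the confounding needed to explain an association goes back to \citet{cornfield1959}, and \citet{cinelli2020} express such bounds for regression through shares of variance. \citet{clauser1974} used a Cauchy--Schwarz inequality to exclude a common random intensity for two photon counts. \citet{amar2006} used the Poisson variance floor to test under arbitrarily varying rates. Spectral bounds for an unobserved shock appear in \citet{pmw2022}, who use an external instrument, and \citet{lippi1994} describe non-invertible responses by Blaschke matrices. The residual cross-correlogram is due to \citet{haugh1976}, and the second-order score for heterogeneity to \citet{neyman1966}.

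Our contributions are the following.
\begin{itemize}
\item For stationary residuals with a regular spectrum, we describe the causal responses compatible with the spectrum and the known variance floors (Theorem~\ref{th:set}). The description is exact for Gaussian series, where it also decides whether causation can be detected at all (Theorem~\ref{th:fixed}).
\item We give a test of no causation that keeps its asymptotic level uniformly over all hidden processes and all mean dynamics (Theorem~\ref{th:level}). Besides the variance floors, it needs the boundary and moment conditions B1--B2.
\item For exponential-family noise near equidispersion, we compute the power of this test against effects of order $n^{-1/2}$ and bound the power of every valid test (Theorem~\ref{th:power}). After tuning, the two agree for effects linear in past residuals, with any lag profile and without stationarity. This is our main result.
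\item We show that the viral load and mortality equations of \citet{wu2026} cannot arise from confounding alone, however small the variance floor of viral load (Theorem~\ref{th:covid}). This needs the equations to hold exactly, with laws determined by their means, counts of full support, a positive own lag and a nonzero cross lag.
\end{itemize}

Section~\ref{sec:example} gives a motivating example. Section~\ref{sec:model} contains the model, the bounds and the test. Section~\ref{sec:power} evaluates the optimal power, Section~\ref{sec:covid} treats the viral load model, and Section~\ref{sec:end} concludes. All proofs are in the Supplementary Material at the end of the paper.

\section{Spurious Granger causality between counts}\label{sec:example}

Let $U_t$ be unobserved independent gamma variables with mean $\mu$ and variance $(\phi_1-1)\mu$, where $\phi_1>1$. Fix $l\ge1$ and $\vartheta>0$. Given the $U_t$, let all counts be independent, with
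\[
Y_{1t}\sim\mathrm{Poisson}(U_t),\qquad Y_{2t}\sim\mathrm{Poisson}(\vartheta U_{t-l}).
\]
Neither series acts on the other. Given $Y_{1t}$, the variable $U_t$ is gamma with shape $Y_{1t}+\mu/(\phi_1-1)$ and scale $1-1/\phi_1$. Put $\gamma=\vartheta(1-1/\phi_1)$. Given the observed past, the two counts are then independent, with
\[
\mu_{1t}=\mu,\qquad \mu_{2t}=\vartheta\mu/\phi_1+\gamma Y_{1,t-l}
\]
as means and $\phi_1\mu_{1t}$ and $(1+\gamma)\mu_{2t}$ as variances. This is an exact \texttt{MixTSQL} model with identity links, and its Granger coefficient $\gamma$ can be any positive number.

The gain in predictability is nevertheless limited. The measure of \citet{geweke1982} is the logarithm of the ratio of the linear forecast error variances of $Y_{2t}$ without and with the past of $Y_1$. Here it equals
\begin{equation}\label{eq:example}
\log\frac{1+\gamma\phi_1}{1+\gamma},
\end{equation}
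which increases to $\log\phi_1$ as $\gamma\to\infty$. We shall see that no other confounder exceeds this limit.

\section{Mixed Time Series Models with Hidden Variables}\label{sec:model}

\subsection{Model specification}

Let $\F_0$ be generated by the data observed up to time $0$, and let $\F_t=\F_0\vee\sigma(Y_{1s},Y_{2s}:1\le s\le t)$.

\begin{definition}\label{def:model}
A structural model consists of a hidden random element $U$, with $\F_0\subset\sigma(U)$, and independent uniform variables $\varepsilon_{jt}$ ($j=1,2$; $t\ge1$) that are independent of $U$. With $\G_t=\sigma(U,\varepsilon_{1s},\varepsilon_{2s}:s\le t)$, each $Y_{jt}$ is measurable with respect to $\G_{t-1}\vee\sigma(\varepsilon_{jt})$ and has a finite second moment given $\G_{t-1}$. The model is \emph{noncausal} if every $Y_{2t}$ is a function of $U$ and $\varepsilon_{21},\ldots,\varepsilon_{2t}$.
\end{definition}

\begin{remark}
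The definition covers dynamic structural equation models with any number of latent variables and no instantaneous effect between the two series: let $U$ collect the initial values and all latent innovations. If there is no directed path from $Y_1$ to $Y_2$, the model is noncausal. Rejecting noncausality therefore establishes such a path, possibly through hidden mediators. A noncausal model allows each series to act on itself, and $Y_2$ to act on $Y_1$, in any way.
\end{remark}

Write $\Lambda_{jt}=E(Y_{jt}\mid\G_{t-1})$. We impose a mean-variance relationship at the level of $\G_{t-1}$, and only as an inequality.
\begin{itemize}
\item A1. For $j=1,2$, $\Var(Y_{jt}\mid\G_{t-1})\ge V_j(\Lambda_{jt})$. The \emph{intrinsic variance function} $V_j$ is a known polynomial of degree at most two, with quadratic coefficient $v_j>-1$.
\end{itemize}
Examples are $V(\mu)=\mu$ for counts, a constant for real measurements, $v\mu^2$ for positive data, and $\phi_0\mu(1-\mu)$ with $0<\phi_0<1$ for bounded data. Binary data have $v=-1$ and are excluded. The intrinsic dispersion is part of $V_j$. Thus, if a \texttt{MixTSQL} model has variance $\phi_jV_j(\mu_{jt})$, then $\phi_j=1$ means equidispersion.

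If only the first series has a variance floor, noncausality has a simple nonparametric characterization. It conditions on the future of the second series, as in \citet{sims1972}.

\begin{proposition}\label{pr:one}
Let $\mathcal H_t=\F_{t-1}\vee\sigma(Y_{2s}:s\ge1)$. A law with finite variances arises from a noncausal model satisfying A1 for $j=1$ if and only if $\Var(Y_{1t}\mid\mathcal H_t)\ge V_1\{E(Y_{1t}\mid\mathcal H_t)\}$ almost surely for every $t\ge1$.
\end{proposition}

To use both floors we pass to Pearson residuals. Choose \emph{working means} $m_{jt}$ with $V_j(m_{jt})>0$, where $m_{1t}$ is $\F_{t-1}$-measurable and $m_{2t}$ depends only on $\F_0$ and the past of $Y_2$. They may be constants, or \texttt{MixTSQL} forecasts fitted to a pilot sample with the Granger coefficients set to zero. They need not be correct. Define
\[
x_{jt}=\frac{Y_{jt}-m_{jt}}{\sqrt{V_j(m_{jt})}},\qquad
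\kappa_{jt}=\frac{V_j'(m_{jt})}{\sqrt{V_j(m_{jt})}},
\]
and the excess dispersion
\begin{equation}\label{eq:q}
q_{jt}=x_{jt}^2-\frac{V_j(Y_{jt})}{(1+v_j)V_j(m_{jt})}=\frac{x_{jt}^2-\kappa_{jt}x_{jt}-1}{1+v_j}.
\end{equation}
Each residual splits as $x_{jt}=u_{jt}+e_{jt}$, where $u_{jt}=E(x_{jt}\mid\G_{t-1})$ is the hidden part and $e_{jt}$ is the intrinsic noise.

\subsection{Bounds on causal effects}

Let $x_t=(x_{1t},x_{2t})^\top$. Integrals over the unit circle use the uniform probability measure. For a function $c$ on the circle, $\|c\|_\infty$ is its supremum norm.
\begin{itemize}
\item A2. The observed sequence $(x_t,q_{1t},q_{2t})$ is stationary, $x_t$ is square integrable, $q_{jt}$ is integrable, and $s_j^2=E(x_{jt}^2-q_{jt})>0$. Moreover, $x_t$ has a spectral density $f$ whose eigenvalues are bounded away from $0$ and $\infty$.
\end{itemize}
The hidden mechanism need not be stationary. Define the \emph{causal response} $\Theta(z)=\sum_{l\ge0}\Theta^{(l)}z^l$ by
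\[
\Theta^{(l)}_{ij}=\lim_n\frac{\sum_{t\le n}E(x_{i,t+l}\,e_{jt})}{\sum_{t\le n}E(e_{jt}^2)},
\]
along any subsequence for which all these limits exist. With constant working means, it is the usual standardized impulse response in a linear structural model. For a conditionally Poisson series whose noise acts only through its value, it is a rescaled weighted mean effect of one added event. This follows from the identity $E\{g(Y)(Y-\Lambda)\}=\Lambda E\{g(Y+1)-g(Y)\}$.

Put $S=\diag(s_1^2,s_2^2)$. Let $\mathcal I$ be the set of bounded analytic $2\times2$ functions $\Theta$ on the unit disc, with real coefficients, such that
\[
\Theta(0)=I_2\qquad\text{and}\qquad f\succeq\Theta S\Theta^*\ \text{ almost everywhere on the circle}.
\]
This convex set depends only on observable quantities.

\begin{theorem}\label{th:set}
Assume A2.
\begin{itemize}
\item[(a)] Under A1, every causal response belongs to $\mathcal I$. In a noncausal model, $\Theta_{21}\equiv0$.
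\item[(b)] Suppose that the observed series is Gaussian, and that $V_j$ and $m_{jt}$ are constant. Then every $\Theta\in\mathcal I$ is the causal response of a structural model that has the same observed law and Gaussian intrinsic noise of variance $V_j$. This model is noncausal if $\Theta_{21}\equiv0$.
\end{itemize}
\end{theorem}

Let $f=\Psi\Sigma\Psi^*$ be the Wold factorization, with $\Psi(0)=I_2$. Thus $\Psi$ is the response that an ordinary Granger analysis reports. Geweke's measure from $x_1$ to $x_2$ is $F_{1\to2}=\log(\widetilde\Sigma_{22}/\Sigma_{22})$, where $\widetilde\Sigma_{22}$ is the innovation variance of $x_2$ alone.

\begin{corollary}\label{co:bounds}
Assume A1--A2.
\begin{itemize}
\item[(a)] In a noncausal model, $F_{1\to2}\le\log(\Sigma_{11}/s_1^2)$. Suppose in addition that $v_1=0$, as for counts, and that $Y_{1t}$ has mean $m_{1t}$ and variance $\phi_1V_1(m_{1t})$ given $\F_{t-1}$. Then
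\[
F_{1\to2}\le\log\phi_1 .
\]
\item[(b)] Suppose that $\Sigma$ is diagonal and $\pi_j=s_j^2/\Sigma_{jj}<1$. For a discount factor $z\in(0,1)$, put $\lambda_j=(1-\pi_j)/(1-z^2\pi_j)$. As $\Theta$ ranges over $\mathcal I$, the discounted total effect $\Theta_{21}(z)$ ranges over the closed interval with endpoints
\[
\frac{1-z^2}{1-z^2\pi_1}\Psi_{21}(z)\ \pm\ \frac z{s_1}\Big\{\lambda_1\sum_{j=1}^2\lambda_j\Sigma_{jj}\Psi_{2j}(z)^2\Big\}^{1/2}.
\]
\end{itemize}
\end{corollary}

By \eqref{eq:example}, the bound $\log\phi_1$ cannot be improved for counts. The interval in (b) shrinks to the Granger response as the intrinsic share $\pi_1$ tends to one.

Our test rests on one further inequality. For a real sequence $r=(r_l)_{l\ge0}$, define
\[
\|r\|_*=\sup\Big\{\sum_{l}c_lr_l:\ c(z)=\sum_{l\ge0}c_lz^l\text{ is a real polynomial with }\|c\|_\infty\le1\Big\}.
\]
This norm lies between $\sup_l|r_l|$ and the Euclidean norm $\|r\|_2$.

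\begin{proposition}\label{pr:cs}
Let $r_l=E(x_{1,t-l}x_{2t})$ and $\bar q_j=E(q_{jt})$. Under A1--A2, $\bar q_j\ge0$, and every noncausal model satisfies $\|r\|_*\le\sqrt{\bar q_1\bar q_2}$.
\end{proposition}

The example of Section~\ref{sec:example}, with the unconditional means as working means, attains equality.

\subsection{A test of causation}

We now drop A2. Fix constants $K_1,K_2$ and assume the following.
\begin{itemize}
\item B1. $|\kappa_{jt}|\le K_1$ for all $j$ and $t$.
\item B2. $E(e_{jt}^6\mid\G_{t-1})\le K_2(1+u_{jt}^6)$ for all $j$ and $t$.
\end{itemize}

\begin{remark}
The analyst can enforce B1. For counts, it says that the working means are bounded away from zero. Assumption B2 concerns the tails of the intrinsic noise and leaves $u_{jt}$ free. Suppose that the noise follows the natural exponential family with variance function $V_j$ \citep{morris1982}. Its $r$th cumulant is then a polynomial of degree at most $r$ in $u_{jt}$, with coefficients bounded under B1. Hence B2 holds for $K_2$ large enough, and we always take $K_2$ that large.
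\end{remark}

Fix working means satisfying B1, which may depend on $n$. The null hypothesis $\Nn$ is the set of laws of the data up to time $n$ under \emph{all} noncausal models that satisfy A1 and B2.

A \emph{tuning} consists of a real polynomial $c(z)=\sum_{l=0}^Lc_lz^l$ and numbers $a_1,a_2>0$ with $\|c\|_\infty^2<a_1a_2$. Set $x_{1t}=0$ for $t\le0$, put $\tau_j^2=2/(1+v_j)$, and define
\begin{equation}\label{eq:D}
D_t=x_{2t}\sum_{l=0}^Lc_lx_{1,t-l}-\frac{a_1q_{1t}+a_2q_{2t}}2,\qquad
\sigma^2=\|c\|_2^2+\frac{a_1^2\tau_1^2+a_2^2\tau_2^2}4 .
\end{equation}
Thus $D_t$ is a cross-correlation term less a charge for overdispersion. Let $T_k=\sum_{t\le k}D_t$ and $Q_k=\sum_{t\le k}D_t^2$. Let $N$ be the first $k\le n$ with $Q_k\ge\sigma^2n$, and $N=n$ if there is none. Choose $b_n$ with $b_n/\log n\to\infty$ and $b_n=o(n^{1/12})$. With $z_\alpha$ the upper $\alpha$-quantile of the standard normal law $\Phi$, we reject on the event
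\begin{equation}\label{eq:test}
\mathcal R_n=\mathcal E_n\cap\Big\{T_N>z_\alpha\sigma\sqrt n+b_n\sqrt{(\sigma^2n-Q_N)_+}\Big\},\qquad
\mathcal E_n=\Big\{\max_{j,\,t\le n}|x_{jt}|\le b_n\Big\}.
\end{equation}

\begin{theorem}\label{th:level}
For every tuning and every $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}\ \sup_{P\in\Nn}P(\mathcal R_n)\le\alpha .
\]
\end{theorem}

The theorem needs no stationarity, no mixing and no correct model for the means. The next result concerns fixed alternatives, which may be overdispersed.

\begin{theorem}\label{th:fixed}
Fix working means that satisfy B1 and do not depend on $n$. Let $P$ satisfy A1--A2, with the sequence in A2 ergodic and $P(\mathcal E_n)\to1$.
\begin{itemize}
\item[(a)] If $\|r\|_*>\sqrt{\bar q_1\bar q_2}$, then $P(\mathcal R_n)\to1$ for some tuning.
\item[(b)] If no $\Theta\in\mathcal I$ has $\Theta_{21}\equiv0$, there are tests whose power at $P$ tends to one and whose size over $\Nn$ tends to zero.
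\item[(c)] If some $\Theta\in\mathcal I$ has $\Theta_{21}\equiv0$ and $P$ is as in Theorem~\ref{th:set}(b), then no test has power at $P$ above its size.
\end{itemize}
\end{theorem}

\subsection{Optimal local power}

We consider small effects near the following reference law $P_0$.
\begin{itemize}
\item C1. Under $P_0$, the variables $Y_{1t}$ and $Y_{2t}$ are independent given $\F_{t-1}$. Each follows the natural exponential family with variance function $V_j$, with mean $m_{jt}$. Assumption B1 holds.
\end{itemize}
This covers any pairing of normal, Poisson, negative binomial, gamma and binomial series, the last with at least two trials. The dynamics given by the working means may be nonlinear and nonstationary.

Fix $\delta_1,\delta_2\ge0$. The alternative $P_n$ keeps these families and the law of the pre-sample, and has standardized means
\[
u_{1t}=n^{-1/4}\sqrt{\delta_1}\,\xi_{1t},\qquad u_{2t}=n^{-1/4}\sqrt{\delta_2}\,\xi_{2t}+n^{-1/2}w_t .
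\]
The $\xi_{jt}$ are hidden independent fair signs, which create an excess dispersion of about $\delta_j/\sqrt n$. The term $w_t$ carries the causal effect.
\begin{itemize}
\item C2. The variable $w_t$ is $\F_{t-1}$-measurable, $|w_t|\le n^{1/4}$, and each of its $P_0$-moments is bounded uniformly in $t$ and $n$. There are constants $I$ and $h_l$ such that, in $P_0$-probability,
\[
n^{-1}\sum_{t\le n}w_t^2\to I,\qquad n^{-1}\sum_{t\le n}w_tx_{1,t-l}\to h_l\quad(l\ge1).
\]
\end{itemize}
Put $h_0=0$. Bessel's inequality gives $\|h\|_2^2\le I$. Equality holds for the \emph{linear effect} $w_t=\sum_{l\ge1}h_lx_{1,t-l}$, truncated at $\pm n^{1/4}$, which satisfies C2 for every square-summable $h$. Define
\begin{equation}\label{eq:Delta}
\Delta(c,a)=\frac{\sum_lc_lh_l-\tfrac12(a_1\delta_1+a_2\delta_2)}{\sigma},\qquad
\Delta=\max\Big\{0,\ \sup_{\text{tunings}}\Delta(c,a)\Big\}.
\end{equation}
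Then $\Delta>0$ if and only if $\|h\|_*>\sqrt{\delta_1\delta_2}$.

\begin{theorem}\label{th:power}
Assume C1--C2.
\begin{itemize}
\item[(a)] For every tuning, $P_n(\mathcal R_n)\to\Phi\{\Delta(c,a)-z_\alpha\}$.
\item[(b)] Every sequence of tests $\psi_n$ with $\limsup_n\sup_{P\in\Nn}E_P\psi_n\le\alpha$ satisfies
\[
\limsup_{n\to\infty}E_{P_n}\psi_n\le\Phi\Big\{\sqrt{\Delta^2+I-\|h\|_2^2}-z_\alpha\Big\}.
\]
Hence, against a linear effect, the supremum of the limiting power over all valid tests is $\Phi(\Delta-z_\alpha)$.
\item[(c)] Part (a) remains true if the test uses other working means $\widehat m_{jt}$ that satisfy B1, provided that the errors $\widehat u_{jt}=(m_{jt}-\widehat m_{jt})/\sqrt{V_j(\widehat m_{jt})}$ obey $\max_{j,t\le n}|\widehat u_{jt}|\to0$ and $n^{-1/2}\sum_{j,t\le n}\widehat u_{jt}^2\to0$ in $P_0$-probability.
\end{itemize}
\end{theorem}

\begin{remark}
For nonlinear effects, $\Phi(\Delta-z_\alpha)$ is the best power that can be guaranteed over all alternatives with a given $(h,\delta)$. The confounders that establish (b) are faint sinusoids of amplitude $n^{-1/4}$, with a random frequency and a phase shift between the two series. Part (c) allows a pilot sample of length $n_0$, with $\sqrt n\ll n_0\ll n$, whenever the fitted means have uniformly small errors at the parametric rate $\sum\widehat u_{jt}^2=O_P(n/n_0)$.
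\end{remark}

\section{Power Calculations}\label{sec:power}

Consider a linear effect $h\ne0$ with $\delta_1=\delta_2=0$. If confounding is assumed away, the best test of $P_0$ against $P_n$ has limiting power $\Phi(\|h\|_2-z_\alpha)$. Optimizing \eqref{eq:Delta} over $a_1$ and $a_2$ gives
\[
\Delta^2=\sup_c\frac{(\sum_lc_lh_l)^2}{\|c\|_2^2+\tau\|c\|_\infty^2},\qquad \tau=\frac{\tau_1\tau_2}2=\frac1{\sqrt{(1+v_1)(1+v_2)}} .
\]
Allowing for confounders therefore multiplies the required sample size by $\|h\|_2^2/\Delta^2$. Suppose that $h$ has $k$ nonzero lags. The inequality $\|c\|_\infty\ge\|c\|_2$ on one side, and the choice $c=h$ on the other, show that
\[
1+\tau\ \le\ \|h\|_2^2/\Delta^2\ \le\ 1+k\tau .
\]
For one lag the factor is exactly $1+\tau$, which is $2$ for Poisson or Gaussian series.

Next let $v_1=v_2=0$ and $\delta_1=\delta_2=\delta$, with one nonzero lag $h_l=\rho>0$. Then $\Delta=(\rho-\delta)_+/\sqrt2$. The lower bound comes from $c=z^l$ and $a_1=a_2\downarrow1$. For the upper bound, put $\bar a=(a_1+a_2)/2\ge|c_l|$. The numerator in \eqref{eq:Delta} is at most $|c_l|(\rho-\delta)$, and $\sigma^2\ge c_l^2+\bar a^2\ge2c_l^2$. In this case the optimal test asks whether the residual cross-covariance exceeds the average of the two excess dispersions by $z_\alpha\sqrt{2/n}$.

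Both floors are needed for the rate $n^{-1/2}$. Let $V_1=V_2=1$, let the $Y_{1t}$ be independent $N(0,1)$, and let $Y_{2t}$ be $\rho Y_{1,t-1}$ plus independent $N(0,1)$ noise. Without the first floor, this law is noncausal for every $\rho$, because $U$ can contain the path of $Y_1$. Without the second floor, raise the variance of $Y_{1t}$ to $1/(1-\rho^2)$. Then $\Var(Y_{1t}\mid\mathcal H_t)=1$, so the new law is noncausal by Proposition~\ref{pr:one}. Its Kullback--Leibler divergence from the original law is $O(n\rho^4)$, so effects $\rho=o(n^{-1/4})$ cannot be detected.

\section{Implications for the Viral Load and Mortality Model}\label{sec:covid}

For viral load $Y_{1t}\in(0,1)$ and death counts $Y_{2t}$, \citet{wu2026} take the two variables to be independent given $\F_{t-1}$, with means
\begin{equation}\label{eq:covid}
\begin{aligned}
\logit\mu_{1t}&=\beta^{(1)}_0+\sum_{i\ge1}\beta^{(1)}_i\logit Y_{1,t-i},\\
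\log\mu_{2t}&=\beta^{(2)}_0+\sum_{i\ge1}\beta^{(2)}_i\log(1+Y_{2,t-i})+\sum_{l\ge1}\gamma_l\logit Y_{1,t-l}.
\end{aligned}
\end{equation}
The sums are finite. The variances are $\phi_1\mu_{1t}(1-\mu_{1t})$ and $\phi_2\mu_{2t}$, where now $\phi_1\in(0,1)$ and $\phi_2>0$ follow their normalization. For this model the size of the variance floor need not be known.

\begin{theorem}\label{th:covid}
Let the observed series follow this model for all $t\ge1$, from fixed initial values. Suppose that the conditional law of each $Y_{jt}$ depends on the past only through $\mu_{jt}$, and that the law of $Y_{2t}$ charges every nonnegative integer. Suppose also that $\beta_i^{(2)}>0$ for some $i\ge1$ and $\gamma_l\ne0$ for some $l$. Then, for every $\phi_0>0$, no noncausal model with $\Var(Y_{1t}\mid\G_{t-1})\ge\phi_0\Lambda_{1t}(1-\Lambda_{1t})$ produces this law.
\end{theorem}

The reason is that deaths have a small relative error when counts are high. They then reveal the earlier viral load almost exactly, including its intrinsic noise, which no confounder knows.

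The estimates $\beta_2^{(2)}=0.801$ and $\gamma_6=0.122$ of \citet{wu2026} meet the conditions on the coefficients. However, the theorem uses the model at arbitrarily high counts, so it is not an empirical finding about S\~ao Paulo. It shows that accepting \eqref{eq:covid} literally, under these conditions, already commits one to a causal effect.

\section{Concluding remarks}\label{sec:end}

A known mean-variance relationship makes causation testable without a model for the confounders. Near equidispersion this is possible at the same rate as for Granger causality, and Theorem~\ref{th:power} gives the exact loss of power for linear effects.

The results have limits. A rejection means that either noncausality or a maintained assumption fails, so the floors in A1 must be justified by the way the data arise. For strongly overdispersed data the bounds are wide, and Theorem~\ref{th:set}(b) shows that this is unavoidable for Gaussian series. The best tuning depends on the alternative. The level guarantee is asymptotic, and we report no simulations or data analysis. The optimal local power under fixed overdispersion, and against a specified nonlinear effect, remains open.

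\appendix
\section{Supplementary Material: Proofs}

Let $\K_t=\G_t\vee\sigma(\varepsilon_{2s}:s\ge1)$. We use three facts throughout.

First, $\varepsilon_{1t}$ is independent of $\K_{t-1}$. Hence $Y_{1t}$ has the same conditional law given $\K_{t-1}$ as given $\G_{t-1}$, and $e_{1t}$ is a $\K_t$-martingale difference. In a noncausal model, $Y_{2s}$, $x_{2s}$ and $u_{2s}$ are $\K_0$-measurable for \emph{every} $s$.

Second, $V_j(\Lambda_{jt})/V_j(m_{jt})=1+\kappa_{jt}u_{jt}+v_ju_{jt}^2$. Thus A1 and \eqref{eq:q} give
\begin{equation}\label{eq:p}
p_{jt}:=E(q_{jt}\mid\G_{t-1})=u_{jt}^2+\frac{\Var(x_{jt}\mid\G_{t-1})-(1+\kappa_{jt}u_{jt}+v_ju_{jt}^2)}{1+v_j}\ \ge\ u_{jt}^2 .
\end{equation}

Third, write $(c*y)_t=\sum_lc_ly_{t-l}$, with $y_t=0$ for $t\le0$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\Big|\sum_{t\le k}(c*u_1)_tu_{2t}\Big|\le\|c\|_\infty\Big(\sum_{t\le k}u_{1t}^2\Big)^{1/2}\Big(\sum_{t\le k}u_{2t}^2\Big)^{1/2}.
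\end{equation}

\subsection{Proofs of Propositions \ref{pr:one} and \ref{pr:cs}}

In a noncausal model, $\mathcal H_t\subset\K_{t-1}$. Therefore
\begin{align*}
\Var(Y_{1t}\mid\mathcal H_t)&\ge E\{V_1(\Lambda_{1t})\mid\mathcal H_t\}+\Var(\Lambda_{1t}\mid\mathcal H_t)\\
&=V_1\{E(Y_{1t}\mid\mathcal H_t)\}+(1+v_1)\Var(\Lambda_{1t}\mid\mathcal H_t).
\end{align*}
Conversely, let $U$ consist of the pre-sample and the whole path of $Y_2$. Generate $Y_{1t}$ from $\varepsilon_{1t}$ by its quantile function given $\mathcal H_t$. This noncausal model has the required law and floor, which proves Proposition~\ref{pr:one}.

For Proposition~\ref{pr:cs}, \eqref{eq:p} gives $\bar q_j\ge E(u_{jt}^2)$. For $t>l\ge0$ we have $E(x_{1,t-l}e_{2t})=0$. In a noncausal model, also $E(e_{1,t-l}u_{2t})=0$. Hence $r_l=E(u_{1,t-l}u_{2t})$. Take expectations in \eqref{eq:parseval}, apply Cauchy--Schwarz, divide by $k$ and let $k\to\infty$. \qed

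\subsection{Proofs of Theorem \ref{th:set} and Corollary \ref{co:bounds}}

\begin{lemma}\label{le:proj}
Let $(X_t,Z_t)$ be a centred, weakly stationary sequence in $\mathbb R^2\times\mathbb R^2$, where $X$ has spectral density $f$. Suppose that $Z$ is white noise with diagonal covariance $S'\succeq S$, and that $E(X_{t+l}Z_t^\top)=\Theta^{(l)}S'$ with $\Theta^{(0)}=I_2$ and $\Theta^{(l)}=0$ for $l<0$. Then $\Theta\in\mathcal I$.
\end{lemma}

\begin{proof}
The projection of $X_t$ on the closed span of all the $Z_s$ is $\sum_{l\ge0}\Theta^{(l)}Z_{t-l}$, so the coefficients are square summable. The remainder is stationary and orthogonal to every $Z_s$. Hence $f\succeq\Theta S'\Theta^*\succeq\Theta S\Theta^*$. Since $f$ is bounded, so is $\Theta$.
\end{proof}

\emph{Theorem~\ref{th:set}(a).} Average the lagged covariances of $(x_t,e_{1t},e_{2t})$ over $t\le n$. They are bounded, so they converge along a further subsequence. The limit is a nonnegative definite sequence, and hence the covariance function of a stationary pair $(X,Z)$. The $e_{jt}$ are mutually orthogonal, and $e_{jt}$ is orthogonal to $u_{1t}$, $u_{2t}$ and all earlier residuals. By \eqref{eq:p}, $E(e_{jt}^2)=E(x_{jt}^2-u_{jt}^2)\ge s_j^2$. So Lemma~\ref{le:proj} applies. In a noncausal model $x_{2,t+l}$ is $\K_0$-measurable, whence $E(x_{2,t+l}e_{1t})=0$.

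\emph{Theorem~\ref{th:set}(b).} Here $S=I_2$. Let $e_t$, $t\in\mathbb Z$, be independent $N(0,I_2)$ vectors. Independently, let $H_t$ be stationary Gaussian with mean $E(x_t)$ and spectral density $f-\Theta\Theta^*$. Set $x_t=H_t+\sum_{l\ge0}\Theta^{(l)}e_{t-l}$, and let $U$ consist of the path of $H$ and $(e_t)_{t\le0}$. This is a structural model with the required law and response. It is noncausal when $\Theta_{21}\equiv0$.

\emph{Corollary~\ref{co:bounds}(a).} Apply $f\succeq\Theta S\Theta^*$ to the row vector $(1,-f_{12}/f_{22})$. As $\Theta_{21}\equiv0$, we get $\det f/f_{22}\ge s_1^2|\Theta_{11}|^2$. Jensen's formula gives $\int\log|\Theta_{11}|\ge\log|\Theta_{11}(0)|=0$. The Szeg\H{o}--Kolmogorov formulas \citep{wiener1957} state that $\int\log\det f=\log\det\Sigma$ and $\int\log f_{22}=\log\widetilde\Sigma_{22}$. Hence $s_1^2\widetilde\Sigma_{22}\le\det\Sigma\le\Sigma_{11}\Sigma_{22}$. In the special case, $x_{1t}$ is an $\F_t$-martingale difference with variance $\phi_1$. Thus $\Sigma_{11}=\phi_1$, and $s_1^2=1$ by \eqref{eq:q}.

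\emph{Corollary~\ref{co:bounds}(b).} Under A2, both $\Psi$ and $\Psi^{-1}$ are bounded and analytic in the disc. So $\Theta\in\mathcal I$ exactly when $W=\Sigma^{-1/2}\Psi^{-1}\Theta S^{1/2}$ is analytic, has real coefficients and operator norm at most one, and satisfies $W(0)=R:=\diag(\sqrt{\pi_j})$. By the matrix Nevanlinna--Pick theorem \citep{delsarte1979}, such a $W$ with a prescribed real value $W(z)=X$ exists if and only if
\[
\begin{pmatrix}I_2-R^2&I_2-RX^\top\\ I_2-XR&(I_2-XX^\top)/(1-z^2)\end{pmatrix}\succeq0 .
\]
Real coefficients are obtained by averaging $W(\zeta)$ with $\overline{W(\bar\zeta)}$. Put $X_0=(1-z^2)R(I_2-z^2R^2)^{-1}$ and $\Gamma=\diag(\sqrt{\lambda_j})$. Taking the Schur complement and completing the square turns the condition into
\[
(X-X_0)\Gamma^{-2}(X-X_0)^\top\preceq z^2\Gamma^2 .
\]
Equivalently, $X=X_0+z\Gamma O\Gamma$ for a real matrix $O$ of norm at most one. The first column of $O$ ranges over the unit ball. The result now follows from $\Theta_{21}(z)=s_1^{-1}\sum_j\Psi_{2j}(z)\sqrt{\Sigma_{jj}}\,X_{j1}$. \qed

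\subsection{Proof of Theorem \ref{th:level}}

It suffices to treat an arbitrary sequence of null models. Write $b=b_n\ge1$. Constants $C$ depend only on $K_1$, $K_2$, the $v_j$, the tuning and $\alpha$.

\emph{Step 1: removing large hidden means.} By B2, $\Var(x_{jt}\mid\G_{t-1})\le C(1+u_{jt}^2)$. If $|u_{jt}|>2b$, Cantelli's inequality therefore gives
\[
P(|x_{jt}|>b\mid\G_{t-1})\ge\frac{u_{jt}^2/4}{C(1+u_{jt}^2)+u_{jt}^2/4}\ge p_0
\]
for a constant $p_0>0$. Call $t$ \emph{bad} if $\max_j|u_{jt}|>2b$. This event is $\G_{t-1}$-measurable. So the probability that $\mathcal E_n$ occurs together with at least $i$ bad times $t\le n$ is at most $(1-p_0)^i$.

Multiply $x_{jt},u_{jt},e_{jt},q_{jt},p_{jt}$ by the indicator of $\{|u_{jt}|\le2b\}$. On $\mathcal E_n$, this alters $O_P(1)$ of the terms $D_t$, each by at most $Cb^2$. It therefore changes $T_k$ by $O_P(b^2)$ and $Q_k$ by $O_P(b^4)$, uniformly in $k\le n$. From now on the symbols indexed by $t$ denote the modified variables, while $T_k$, $Q_k$ and $N$ keep their meaning. The three facts above still hold, and moreover
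\[
|u_{jt}|\le2b,\qquad u_{jt}^2\le p_{jt}\le Cb^2,\qquad E(x_{jt}^6\mid\G_{t-1})\le Cb^6 .
\]

\emph{Step 2: confounding gives a negative drift.} Define
\[
\zeta_t=(c*x_1)_te_{2t}-\tfrac12\sum_ja_j(q_{jt}-p_{jt}),\qquad M_k=\sum_{t\le k}\zeta_t,\qquad A_k=\sum_{t\le k}(p_{1t}+p_{2t}).
\]
Then $M_k$ is a $\G_k$-martingale, and
\begin{equation}\label{eq:diff}
D_t-\zeta_t=(c*x_1)_tu_{2t}-\tfrac12\sum_ja_jp_{jt}.
\end{equation}
Put $\varrho=\tfrac14\min(a_1,a_2)\,(1-\|c\|_\infty/\sqrt{a_1a_2})>0$. By \eqref{eq:p}, \eqref{eq:parseval} and the inequality of arithmetic and geometric means,
\[
\sum_{t\le k}D_t\le M_k-2\varrho A_k+\sum_{l=0}^Lc_l\sum_{s\le k-l}e_{1s}u_{2,s+l}.
\]
Each inner sum is a $\K_s$-martingale, because $u_{2,s+l}$ is $\K_0$-measurable. This is where noncausality is used. Its predictable variation is at most $Cb^2A_k$.

The inequality of \citet{dubins1965} states that a square-integrable martingale $X$ starting at zero satisfies $P(X_k\ge y+w\langle X\rangle_k\text{ for some }k)\le1/(1+yw)$ for all $y,w>0$. Apply it to each of the $L+1$ terms, with $w$ a small multiple of $\varrho/b^2$. Their total is then at most $\varrho A_k+O_P(b^2)$, uniformly in $k$. Hence, on $\mathcal E_n$,
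\begin{equation}\label{eq:drift}
T_k\le M_k-\varrho A_k+O_P(b^2)\qquad\text{uniformly in }k\le n .
\end{equation}

\emph{Step 3: on rejection, $Q_N$ is close to the quadratic variation.} We have $E|\zeta_t|^3\le Cb^6$, so Doob's inequality gives $\max_{k\le n}|M_k|=O_P(b^2\sqrt n)$. On $\mathcal R_n$ we have $T_N\ge-C\sqrt n$, and \eqref{eq:drift} forces $A_N=O_P(b^2\sqrt n)$. On $\mathcal E_n$, \eqref{eq:diff} gives $(D_t-\zeta_t)^2\le Cb^2(p_{1t}+p_{2t})$. Thus, on $\mathcal R_n$,
\[
\sum_{t\le N}(D_t-\zeta_t)^2=O_P(b^4\sqrt n)=o_P(n).
\]
Also $Q_N\le\sigma^2n+Cb^4$ on $\mathcal E_n$. Writing $[M]_k=\sum_{t\le k}\zeta_t^2$, the triangle inequality yields
\begin{equation}\label{eq:qv}
[M]_N=Q_N+o_P(n)\qquad\text{on }\mathcal R_n .
\end{equation}

\emph{Step 4: time change.} Extend $\zeta_t$ beyond $t=n$ by independent fair signs. Let $W_n(s)$ be $n^{-1/2}M_k$ at the first $k$ with $[M]_k>sn$. A martingale difference array that satisfies the Lindeberg condition, run on the clock of its quadratic variation, converges weakly to standard Brownian motion \citep[Section~3]{helland1982}. The condition holds because $n^{-3/2}\sum_{t\le n}E|\zeta_t|^3\le Cb^6/\sqrt n\to0$. The same bound gives $\max_t|\zeta_t|=o_P(\sqrt n)$, so $n^{-1/2}M_N=W_n([M]_N/n)+o_P(1)$. By \eqref{eq:drift}, on $\mathcal R_n$,
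\[
W_n([M]_N/n)\ge z_\alpha\sigma+b\sqrt{(\sigma^2-Q_N/n)_+}-o_P(1).
\]
Fix $\eta\in(0,\sigma^2/2)$. The variable $\sup_{s\le\sigma^2+1}W_n(s)$ is tight and $b\to\infty$. So \eqref{eq:qv} shows that $\mathcal R_n\cap\{Q_N<(\sigma^2-\eta)n\}$ has vanishing probability. On the rest of $\mathcal R_n$, up to an event of vanishing probability,
\[
\sup_{|s-\sigma^2|\le2\eta}W_n(s)\ge z_\alpha\sigma-\eta .
\]
The probability of this event tends to $\alpha$ as $n\to\infty$ and then $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{th:fixed}}

(a) The infimum of $(a_1\bar q_1+a_2\bar q_2)/2$ over $a_1a_2>1$ is $\sqrt{\bar q_1\bar q_2}$. Hence some tuning has $E(D_t)>0$ for $t>L$. On $\mathcal E_n$ we have $D_t^2\le Cb_n^4$, so $N\ge n/(Cb_n^4)$. By the ergodic theorem, $T_N/N$ then tends to $E(D_t)$. The threshold in \eqref{eq:test} is $O(b_n\sqrt n)=o(n/b_n^4)$, so $P(\mathcal R_n)\to1$.

(b) Let $\bar x=E_P(x_t)$. For an integer $m$, consider the test that rejects when $\mathcal E_n$ occurs and the following statistics are all within $1/m$ of their limits under $P$: the sample second moments of $x_t-\bar x$ at lags up to $m$, and the averages of $x_{jt}^2-q_{jt}$. Its power tends to one by ergodicity. We claim that its size tends to zero for some $m$.

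Under null models, modify the variables as in Step 1 above. On $\mathcal E_n$ this changes the statistics by $o_P(1)$. For $i,j\in\{1,2\}$ and $1\le l\le m$, consider the averages over $t$ of
\[
e_{jt},\quad e_{jt}u_{it},\quad e_{1t}e_{2t},\quad e_{jt}e_{i,t-l},\quad e_{jt}x_{i,t-l},\quad q_{jt}-p_{jt},\quad e_{1t}x_{2,t+l},
\]
with variables outside $1,\ldots,n$ set to zero. The last is a $\K_t$-martingale difference and the others are $\G_t$-martingale differences. So each average has mean zero and variance at most $Cb_n^4/n$.

Suppose that the claim fails for every $m$. For each $m$ we can then find an arbitrarily large $n$, a null model, and a sample point with two properties. All these averages are at most $1/m$ in absolute value, and the modified statistics are within $2/m$ of their limits under $P$.

Let $m\to\infty$ along these sample points. The average of $e_{jt}^2$ differs by $o(1)$ from that of $e_{jt}(x_{jt}-\bar x_j)$, so it is bounded, by Cauchy--Schwarz. It is at least $s_j^2-o(1)$, because $e_{jt}^2\ge x_{jt}^2-p_{jt}-2u_{jt}e_{jt}$. Along a subsequence, all lagged sample second moments of $(x_t-\bar x,e_{1t},e_{2t})$ converge to a nonnegative definite sequence. This limit satisfies the conditions of Lemma~\ref{le:proj} with $\Theta_{21}\equiv0$, which is a contradiction.

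(c) By Theorem~\ref{th:set}(b), $P$ itself belongs to $\Nn$. \qed

\subsection{Proof of Theorem \ref{th:power}}

Probability statements are under $P_0$ unless stated otherwise.

\emph{Step 1: moments and limits.} Given the past, $x=x_{jt}$ is the member with mean zero of the natural exponential family with variance function $1+\kappa y+vy^2$. By B1, this function lies in $[1/2,2]$ on a fixed interval $|y|\le y_0$. On that interval, the likelihood ratio of the member with mean $y$ is
\begin{equation}\label{eq:lr}
\exp\int_0^y\frac{x-s}{1+\kappa s+vs^2}\,ds=1+yx+y^2\frac{q}{\tau_j^2}+O\big\{|y|^3(1+|x|^3)e^{C|yx|}\big\}.
\end{equation}
Taking $y=\pm y_0$ on the left shows that $x$ has a uniformly bounded exponential moment. In particular, $\max_{j,t\le n}|x_{jt}|=O_P(\log n)$. The third and fourth cumulants of $x$ are $\kappa$ and $\kappa^2+2v$. Hence $E(q)=E(qx)=0$ and $E(q^2)=\tau_j^2$, conditionally on the past.

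It follows that, for any fixed $L$, the variables
\begin{equation}\label{eq:basis}
q_{1t}/\tau_1,\qquad q_{2t}/\tau_2,\qquad x_{2t}x_{1,t-l}\quad(0\le l\le L)
\end{equation}
are martingale differences with bounded moments of every order. For $t>L$ they are orthonormal given $\F_{t-L-1}$. Split sums into residue classes modulo $L+1$ and apply Doob's inequality. This shows that partial sums of their pairwise products, with bounded deterministic weights, stay within $O_P(\sqrt n)$ of their expectations.

By C2, the martingale difference $w_tx_{2t}$ has limiting variance $I$, limiting covariance $h_l$ with $x_{2t}x_{1,t-l}$, and zero covariance with $q_{jt}$. The martingale central limit theorem therefore applies jointly to $w_tx_{2t}$ and to linear combinations of \eqref{eq:basis} with periodic weights.

In the same way, $n^{-1}\sum_tx_{1,t-l}x_{1,t-l'}$ tends to $1$ if $l=l'$ and to $0$ otherwise. This gives $\|h\|_2^2\le I$. It also gives C2 for linear effects, with $I=\|h\|_2^2$: approximate $h$ by finite sequences, and bound the moments by Burkholder's inequality.

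\emph{Step 2: the likelihood of a faint confounder.}

\begin{lemma}\label{le:lan}
Divide $1,\ldots,n$ into consecutive blocks of fixed length $B$, the last possibly shorter. Let the hidden variables $\xi_{jt}$ be uniformly bounded, centred, and independent across blocks and of the pre-sample. Let $w_{jt}$ be $\F_{t-1}$-measurable, with $|w_{jt}|\le n^{1/4}$ and each $P_0$-moment uniformly bounded. Let $P'$ be the observed law when the families in C1 have standardized means $n^{-1/4}\xi_{jt}+n^{-1/2}w_{jt}$. Then
\[
\log\frac{dP'}{dP_0}=\frac1{\sqrt n}\sum_iG_i-\frac1{2n}\sum_iG_i^2+o_P(1),
\]
where
\[
G_i=\sum_\iota\Big\{w_\iota x_\iota+E(\xi_\iota^2)\frac{q_\iota}{\tau_\iota^2}\Big\}+\sum_{\{\iota,\iota'\}}E(\xi_\iota\xi_{\iota'})x_\iota x_{\iota'} .
\]
Here $\iota=(j,t)$ runs over block $i$, $\tau_\iota=\tau_j$, and the last sum is over unordered pairs of distinct indices in that block.
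\end{lemma}

\begin{proof}
The $m_{jt}$ and $w_{jt}$ are functions of the observed data. So $dP'/dP_0=\prod_i\ell_i$, where $\ell_i$ is the product of the ratios \eqref{eq:lr} over block $i$, averaged over the hidden variables of that block. All shifts are $O(n^{-1/4})$, and the term of order $n^{-1/4}$ averages to zero. Thus
\[
\ell_i=1+n^{-1/2}G_i+n^{-3/4}R_i,
\]
with $E(R_i^2)\le C$ for large $n$, by the moment bounds and H\"older's inequality. Given the earlier blocks, $\ell_i$ has mean one and $G_i$ has mean zero. Hence the $R_i$ are martingale differences, and $n^{-3/4}\sum_iR_i=O_P(n^{-1/4})$. Also $\sum_iR_i^2$ and $\sum_iG_i^2$ are $O_P(n)$, and $\max_i|G_i|=o_P(\sqrt n)$. Expanding the logarithm completes the proof.
\end{proof}

With $B=1$, the lemma shows that $\log(dP_n/dP_0)$ equals
\begin{equation}\label{eq:score}
n^{-1/2}\sum_{t\le n}\Big(w_tx_{2t}+\sum_j\delta_jq_{jt}/\tau_j^2\Big)
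\end{equation}
minus half of its limiting variance, plus $o_P(1)$. Hence $P_n$ and $P_0$ are mutually contiguous.

\emph{Step 3: proof of (a).} By Step 1, $P_0(\mathcal E_n)\to1$ and $\max_{k\le n}|Q_k-\sigma^2k|=O_P(\sqrt n)$. Thus $n-N=O_P(\sqrt n)$, and $T_N-T_n=o_P(\sqrt n)$ by Doob's inequality. The last term of the threshold in \eqref{eq:test} is $O_P(b_nn^{1/4})=o_P(\sqrt n)$. By contiguity, these statements also hold under $P_n$.

Under $P_0$, the variable $T_n/\sqrt n$ and \eqref{eq:score} are jointly asymptotically normal. The former has variance $\sigma^2$, and their covariance is $\sum_lc_lh_l-\frac12\sum_ja_j\delta_j$. By Le Cam's third lemma \citep[Example~6.7]{vdv1998}, this covariance is the limiting mean of $T_n/\sqrt n$ under $P_n$, with the variance unchanged. This proves (a).

\emph{Step 4: least favourable confounders.} Let $k(\omega)=\sum_{l\in\mathbb Z}k_le^{\mathrm il\omega}$ be a trigonometric polynomial with real coefficients, and write $\|k\|_1=\int|k|$. Choose $\delta_1',\delta_2'\ge0$ with $\|k\|_1^2\le\delta_1'\delta_2'$.

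Suppose first that $k\ne0$. In each block, draw independently a frequency $\omega$ with density $|k|/\|k\|_1$, a uniform phase $\varphi$, and a sign $\varsigma$ with mean $\|k\|_1/\sqrt{\delta_1'\delta_2'}$. Set
\[
\xi_{1t}=\sqrt{2\delta_1'}\cos(\omega t+\varphi),\qquad \xi_{2t}=\varsigma\sqrt{2\delta_2'}\cos\{\omega t+\varphi-\arg k(\omega)\}.
\]
Within a block, $E(\xi_{jt})=0$, $E(\xi_{jt}^2)=\delta_j'$, and
\[
E(\xi_{2t}\xi_{1,t-l})=\int|k(\omega)|\cos\{l\omega-\arg k(\omega)\}=k_l .
\]
If $k=0$, independent fair signs multiplied by $\sqrt{\delta_j'}$ have the same properties.

With $s$ running over the earlier times in the block of $t$, define
\[
w_{1t}=-\sum_s\sum_{j=1}^2E(\xi_{1t}\xi_{js})x_{js},\qquad w_{2t}=-\sum_sE(\xi_{2t}\xi_{2s})x_{2s},
\]
both truncated at $\pm n^{1/4}$. Let $P_n'$ be the law in Lemma~\ref{le:lan}. The mean of $Y_{2t}$ depends only on the hidden variables, the pre-sample and its own past. Hence $P_n'\in\Nn$.

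With probability tending to one, no truncation occurs. The $w_{jt}$ then cancel all pairs in $G_i$ except $x_{1s}x_{2t}$ with $s\le t$. The linear term of $\log(dP_n'/dP_0)$ is therefore
\begin{equation}\label{eq:score2}
n^{-1/2}\sum_{t\le n}\Big(x_{2t}\sum_{l\ge0:\ t-l\text{ in the block of }t}k_lx_{1,t-l}+\sum_j\delta_j'q_{jt}/\tau_j^2\Big).
\end{equation}
Full blocks of this sum have constant variance given the earlier blocks, so the quadratic term tends to half of the limiting variance. By Step 1, \eqref{eq:score} and \eqref{eq:score2} are jointly asymptotically normal, and their difference has limiting variance
\[
J_B=I+\sum_{l\ge0}(1-l/B)_+(k_l^2-2h_lk_l)+\sum_j(\delta_j-\delta_j')^2/\tau_j^2 .
\]
By Le Cam's third lemma, $\log(dP_n/dP_n')$ converges to $N(-J_B/2,J_B)$ under $P_n'$ and to $N(J_B/2,J_B)$ under $P_n$. Since $\limsup E_{P_n'}\psi_n\le\alpha$, the Neyman--Pearson lemma gives $\limsup E_{P_n}\psi_n\le\Phi(\sqrt{J_B}-z_\alpha)$. As $B\to\infty$,
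\begin{equation}\label{eq:J}
J_B\to I-\|h\|_2^2+\Big\{\sum_{l\ge0}(h_l-k_l)^2+\sum_j(\delta_j-\delta_j')^2/\tau_j^2\Big\}.
\end{equation}

\emph{Step 5: duality and proof of (b).} Give $\ell^2\times\mathbb R^2$ the squared norm $\|h\|_2^2+\sum_j\delta_j^2/\tau_j^2$. The points $((k_l)_{l\ge0},\delta')$ allowed in Step 4 form a convex cone, because $\sqrt{\delta_1'\delta_2'}$ is concave. The infimum of the expression in braces in \eqref{eq:J} is the squared distance from $(h,\delta)$ to this cone.

In a Hilbert space, the distance from a point to a convex cone is the largest value at that point of a linear functional that has norm at most one and is nonpositive on the cone. Write a functional as $\sum_{l\ge0}c_lh_l-\frac12\sum_ja_j\delta_j$, with $c\in\ell^2$. Its norm is the $\sigma$ of \eqref{eq:D}.

We have $\sum_{l\ge0}c_lk_l=\int k\bar c$, and the coefficients of $k$ with negative index are free. By the duality of $L^1$ and $L^\infty$, the supremum of this sum over $\|k\|_1\le1$ is $\|c\|_\infty$. Real coefficients suffice, since $k(\omega)$ can be averaged with $\overline{k(-\omega)}$. So the functional is nonpositive on the cone exactly when $a_1,a_2\ge0$ and $\|c\|_\infty^2\le a_1a_2$.

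Tunings are dense among these functionals. Indeed, the Fej\'er means of $c$ converge in $\ell^2$ without increasing $\|c\|_\infty$, and the $a_j$ can be increased slightly. The distance is therefore $\Delta$, which proves the bound in (b). For linear effects, part (a) approaches this bound when $\Delta>0$, and the constant test $\psi_n=\alpha$ attains it when $\Delta=0$.

\emph{Step 6: proof of (c).} Use hats for quantities computed from $\widehat m_{jt}$. Put $\widehat A=\sum_{j,t}\widehat u_{jt}^2=o_P(\sqrt n)$ and $\chi_{jt}=\{V_j(m_{jt})/V_j(\widehat m_{jt})\}^{1/2}$. With probability tending to one, $|\chi_{jt}-1|\le C|\widehat u_{jt}|$ for all $j$ and $t$. Dropping indices,
\[
\widehat x=\widehat u+\chi x,\qquad \widehat q=\chi^2q+2\widehat u\chi x+\widehat u^2 .
\]
Hence $\sum_t(\widehat D_t-D_t)^2=O_P(\log^4n)\,\widehat A$, and $\max_k|\widehat Q_k-Q_k|=o_P(n^{3/4}\log^2n)$. It follows that $n-\widehat N=o_P(n)$. The last term of the threshold is $o_P(b_nn^{3/8}\log n)=o_P(\sqrt n)$. Next,
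\begin{align*}
\widehat D_t-D_t={}&\Big[\{\chi_{2t}(c*\widehat x_1)_t-(c*x_1)_t\}x_{2t}-\tfrac12\sum_ja_j\{(\chi_{jt}^2-1)q_{jt}+2\widehat u_{jt}\chi_{jt}x_{jt}\}\Big]\\
&+\widehat u_{2t}\{c*(\chi_1x_1)\}_t+\Big[\widehat u_{2t}(c*\widehat u_1)_t-\tfrac12\sum_ja_j\widehat u_{jt}^2\Big].
\end{align*}
The first bracket sums to a local martingale with predictable variation $O_P(\log^2n)\,\widehat A$. Since $P_0$ is noncausal, the middle term sums to $L+1$ local martingales for $\K_t$, each with predictable variation $O_P(1)\,\widehat A$. The partial sums of the last bracket are at most $C\widehat A$ in absolute value. Stopping the martingales and applying Doob's inequality gives $\max_k|\widehat T_k-T_k|=o_P(\sqrt n)$. The argument of Step 3 now applies. \qed

\subsection{Proof of Theorem \ref{th:covid}}

Let $l$ be the smallest lag with $\gamma_l\ne0$. Choose $i\ge1$ with $\beta_i^{(2)}>0$, and put $t=i+1$. Let
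\[
\mathcal A=\sigma(Y_{11},\ldots,Y_{1,t-1},\ Y_{21},\ldots,Y_{2,t+l-1}).
\]
The series $Y_1$ evolves on its own. Given its path, the law of the counts in $\mathcal A$ depends only on its values before time $t$. Hence $Y_{1t}$ has the same conditional law given $\mathcal A$ as given its own past.

We can write $\mu_{2,t+l}=A\exp(\gamma_l\logit Y_{1t})$, where $A$ is $\mathcal A$-measurable. Define $\widehat Y\in(0,1)$ by
\[
\gamma_l\logit\widehat Y=\log\{(1+Y_{2,t+l})/A\}.
\]
Suppose that a noncausal model with the stated floor exists. Then $\mathcal A\subset\K_{t-1}$, and $\widehat Y$ is $\K_{t-1}$-measurable. By the floor and Jensen's inequality, almost surely,
\begin{equation}\label{eq:floor}
\begin{aligned}
E\{(Y_{1t}-\widehat Y)^2\mid\mathcal A\}&\ge\phi_0E\{\Lambda_{1t}(1-\Lambda_{1t})\mid\mathcal A\}\\
&\ge\phi_0E\{Y_{1t}(1-Y_{1t})\mid\mathcal A\}=\phi_0(1-\phi_1)\mu_{1t}(1-\mu_{1t}).
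\end{aligned}
\end{equation}
The counts in $\mathcal A$ have countably many configurations, each of positive probability given the past of $Y_1$. So we may fix a value of $(Y_{11},\ldots,Y_{1,t-1})$ for which \eqref{eq:floor} holds at every configuration.

Set $Y_{2,t+l-i}=m$ and the other counts in $\mathcal A$ to zero, and let $m\to\infty$. Then $A\to\infty$, while the conditional law of $Y_{1t}$ and the positive right side of \eqref{eq:floor} do not change. For each value of $Y_{1t}$, the ratio $Y_{2,t+l}/\mu_{2,t+l}$ has mean one and variance $\phi_2/\mu_{2,t+l}\to0$. Thus $\widehat Y\to Y_{1t}$ in conditional probability. By bounded convergence, the left side of \eqref{eq:floor} tends to zero, which is a contradiction. \qed

\end{document}
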